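# A Short Proof of NP-Completeness for the High Mortality Rate Clique Problem

Claude

*Autonomous unpublished manuscript*

The high mortality rate clique problem takes a graph of diseases and a set of patient records. It asks for a clique that is shared by at least $\ell$ patients and whose mortality rate is at least $\bar\mu$. Vaghfi Mohebbi, Lu, and Balasundaram proved it NP-complete for every fixed positive integer $\ell$, and separately for every fixed rational $\bar\mu\in(0,1]$. We give a simpler proof that leaves the graph of a CLIQUE instance untouched and makes the mortality rate an increasing function of clique size. One identity then gives NP-completeness for every fixed $\ell$, both when $\bar\mu$ is part of the input and when it is a fixed rational in $(0,1)$. A separate short reduction from 3SAT covers the fixed value $\bar\mu=1$.

*Keywords*: Comorbidity graph; Mortality rate; Maximum clique; NP-completeness

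## 1. Introduction

Electronic health records show which diseases occur together and which patients have died. A comorbidity graph summarizes the first kind of information by joining diseases that often co-occur. Vaghfi Mohebbi et al. (2025) proposed searching this graph for a clique with the highest mortality rate, among those shared by sufficiently many patients.

Vaghfi Mohebbi et al. (2026) proved that the decision version of this problem is NP-complete for every fixed frequency bound (their Theorem 1). They build the graph of literal occurrences that Karp (1972) used to reduce satisfiability to CLIQUE. Deceased patients have every disease, and each clause contributes a living patient who lacks the three diseases of that clause. They then count uncovered clauses and translate in both directions between cliques and truth assignments. A second reduction, with additional patients and a rounding argument, handles a fixed mortality threshold (their Theorem 2). We know of no other proof of these two theorems.

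Related results exist in data mining, where the mortality rate of a disease set $C$ would be called the confidence of the rule "$C$ implies death." Angiulli et al. (2001, Theorem 3.4) reduce CLIQUE to finding a confident rule of at least a given size, using two records per edge and one per vertex. Bessiere et al. (2020, Theorem 1) reduce 3SAT to finding a rule with confidence at least $1/2$ and a prescribed item in its conclusion, using five kinds of records. Neither problem has a clique constraint.

### 1.1. Our Contributions

We show that the graph need not be constructed at all. If each vertex has one living patient who lacks only that disease, then adding a vertex to a clique removes exactly one survivor from the count. The most lethal cliques are therefore the largest ones. Both theorems of Vaghfi Mohebbi et al. (2026) follow by choosing the numbers of patients, with no clauses, truth assignments, or rounding. The argument also allows the frequency bound and a rational threshold in $(0,1)$ to be fixed simultaneously.

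These proofs use only the NP-completeness of CLIQUE. Vaghfi Mohebbi et al. (2026) also observe that their reduction covers the fixed threshold one, and we recover this in Proposition 1. That proposition gives a second short proof of their Theorem 1, directly from their own starting point, 3SAT.

The patient types we use are not new. Deceased patients with every disease come from Vaghfi Mohebbi et al. (2026). Records that lack a single item form the contranominal scale of formal concept analysis (Ganter and Wille 1999), and they are the vertex records of Angiulli et al. (2001). Our observation is that these two types suffice on an arbitrary graph.

Section 2 fixes the notation, Section 3 contains the proofs, and Section 4 concludes.

## 2. Problem Statement

Let $G=(V,E)$ be a graph whose vertices are diseases. Let $P$ be a finite set of patients, of whom those in $\widetilde P\subseteq P$ are deceased and the others are living. For $u\in V$, the set $A_u\subseteq P$ consists of the patients who have disease $u$. Every disease has at least one patient, and every patient has at least one disease.

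**Definition 1.** For non-empty $C\subseteq V$, put $\operatorname{den}(C):=\bigcap_{u\in C}A_u$. The *mortality rate* of $C$ is
$$\mu(C):=\frac{|\operatorname{den}(C)\cap\widetilde P|}{|\operatorname{den}(C)|}.$$
By convention, $\mu(C)=0$ when $C$ or $\operatorname{den}(C)$ is empty.

**Definition 2.** A non-empty clique $C$ is *$\ell$-frequent* if $|\operatorname{den}(C)|\ge\ell$.

The *maximum mortality rate clique problem* is to maximize $\mu$ over the $\ell$-frequent cliques. As in the reductions of Vaghfi Mohebbi et al. (2026), the input graph is arbitrary. In applications it is obtained by joining distinct $u$ and $v$ when their Ochiai coefficient
$$\sigma(u,v):=\frac{|A_u\cap A_v|}{\sqrt{|A_u|\,|A_v|}}$$
is at least a threshold $\Delta\in[0,1]$. Corollary 1 treats graphs of this form.

## 3. Complexity

We consider the following two decision problems.

**Problem**: HIGH MORTALITY RATE CLIQUE (HMRC)
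**Instance**: $G$, $P$, $\widetilde P$, and $(A_u)_{u\in V}$ as above, an integer $\ell\ge1$, and a rational $\bar\mu\in(0,1]$.
**Question**: Does some $\ell$-frequent clique $C$ satisfy $\mu(C)\ge\bar\mu$?

**Problem**: CLIQUE
**Instance**: A graph $G=(V,E)$ on $n$ vertices and an integer $k$ with $3\le k\le n$.
**Question**: Does $G$ have a clique with at least $k$ vertices?

CLIQUE is NP-complete (Karp 1972); the excluded values of $k$ are trivial. HMRC is in NP, since a proposed $C$ is checked by testing adjacency, intersecting the sets $A_u$, and counting. Only hardness remains to be shown.

**Theorem 1.** *For every fixed positive integer $\ell$, HMRC is NP-complete.*

*Proof.* Given a CLIQUE instance $(G,k)$, keep the graph $G$. Take a set $\widetilde P$ of $\ell$ deceased patients, disjoint from $V$, and let the vertices themselves serve as the living patients. Thus $P:=V\cup\widetilde P$. Set $A_u:=P\setminus\{u\}$ for each $u\in V$. Every non-empty $C\subseteq V$ then satisfies
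$$\operatorname{den}(C)=P\setminus C\supseteq\widetilde P,\qquad\text{and hence}\qquad\mu(C)=\frac{|\widetilde P|}{|P|-|C|}.\tag{1}$$
So every non-empty clique is $\ell$-frequent. With $\bar\mu:=\ell/(\ell+n-k)$, we have $\mu(C)\ge\bar\mu$ if and only if $|C|\ge k$. The instance is built in polynomial time. □

Identity (1) uses only that $A_u=P\setminus\{u\}$ and $V\subseteq P\setminus\widetilde P$. We can therefore meet a prescribed threshold by changing the numbers of patients.

**Theorem 2.** *For every fixed positive integer $\ell$ and every fixed rational $\bar\mu\in(0,1)$, HMRC is NP-complete.*

*Proof.* Write $\bar\mu=p/q$ with integers $0<p<q$. Given $(G,k)$, keep $G$ and take $q\ell n+k$ patients, of whom $p\ell n$ are deceased. At least $n$ patients are living; identify $n$ of them with $V$, and set $A_u:=P\setminus\{u\}$. By (1), every non-empty clique $C$ is $\ell$-frequent, and
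$$\mu(C)=\frac{p\ell n}{q\ell n+k-|C|}\ge\frac pq\iff |C|\ge k.$$
There are $O(n)$ patients, so the reduction is polynomial. □

For the fixed threshold one, we reduce from 3SAT. This problem asks whether a conjunction of clauses, each with at most three literals, is satisfiable, and it is NP-complete (Cook 1971, Karp 1972). We use one disease per literal and one patient per clause, as Bessiere et al. (2020) do, and let the graph enforce consistency.

**Proposition 1.** *For every fixed positive integer $\ell$, HMRC with $\bar\mu=1$ is NP-complete.*

*Proof.* Given a formula on $n\ge2$ variables, let $V$ be its $2n$ possible literals. Join two distinct literals unless they are complementary, so that cliques are partial truth assignments. Take $\ell$ deceased patients with every disease. For each clause, add a living patient who has exactly the literals outside that clause. This takes polynomial time.

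Every non-empty clique $C$ is $\ell$-frequent, and the patient of a clause lies in $\operatorname{den}(C)$ exactly when $C$ contains no literal of that clause. Hence $\mu(C)=1$ if and only if the partial assignment $C$ satisfies every clause. Such a $C$ exists if and only if the formula is satisfiable. □

**Remark 1.** All three results remain true if the input includes an integer $b$ and the clique must have size at most $b$, exactly $b$, or at least $b$. In Theorems 1 and 2, take $b=k$: a yes-instance has a solution of size exactly $k$, and a no-instance has no solution of any size. In Proposition 1, take $b=n$ and use a complete assignment. This recovers the size-constrained variants in Remark 1 of Vaghfi Mohebbi et al. (2026).

The proofs are now complete. As a by-product, the graph in Theorems 1 and 2 can be made to agree with the patient data.

**Corollary 1.** *Theorems 1 and 2 remain true if the input includes a rational $\Delta\in[0,1]$ and the graph must satisfy $E=\{uv: u\ne v,\ \sigma(u,v)\ge\Delta\}$.*

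*Proof.* The condition on $E$ can be checked in polynomial time by squaring. For hardness, start from either construction and let $M$ be its number of patients. For each edge $uv$, add a living patient whose only diseases are $u$ and $v$. For each vertex $u$, add $n-\deg(u)$ living patients whose only disease is $u$.

Now $|A_u|=M-1+n$ for every $u$. For distinct $u$ and $v$, the size of $A_u\cap A_v$ is $M-1$ if $uv\in E$ and $M-2$ otherwise. Thus $\Delta:=(M-1)/(M-1+n)$ yields exactly $E$.

The new patients do not affect $\operatorname{den}(C)$ when $|C|\ge3$. When $|C|\le2$, they cannot increase $\mu(C)$, which was already below $\bar\mu$ because $k\ge3$. The answer is therefore unchanged. □

## 4. Conclusion

On any graph with at least two vertices, identity (1) gives patient records for which the maximum mortality rate cliques are exactly the maximum cliques. The maximum clique problem is thus a special case of the maximum mortality rate clique problem, for every fixed $\ell$, and this alone accounts for the NP-hardness of the latter. The patients in our reductions mostly have almost every disease, so the proofs do not address records with few diagnoses per patient.
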